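# Robust Regulation with Hilbert Space Exosystems: The Existence of an Internal Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The internal model principle describes the robustly regulating controllers, but it does not say whether there are any. This question is answered here for all stabilizable MIMO plants over $H^\infty$ and all linear signal generators with a Hilbert state space. Stability means $H^\infty$-stability, and tracking means that the error has finite energy. Suppose that each reference signal can be tracked for each nearby plant by a controller designed for that signal and that plant. It is shown that a single controller then tracks all the signals for every plant it stabilizes. An equivalent condition is a Poisson integral inequality at the approximate zeros of the plant. For contractive exosystems it reduces to an $H^2$ bound on the signals near those zeros. The main theorem fails for general Banach state spaces, and the reduction fails for power bounded exosystems.

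## 1. Introduction

This article concerns the feedback loop
$$e=y_r+Pu,\qquad u=Ce+d .$$
The plant $P$ and the controller $C$ are finite matrices over the field of fractions of $H^\infty$, and the closed loop is required to be $H^\infty$-stable. The reference signal $y_r=\Theta w$ depends linearly on a vector $w$ in a Hilbert space, typically the initial state of an exosystem. A stabilizing controller is robustly regulating if the error $e$ has finite energy for every $w$ and for every plant that the controller stabilizes. The question is when such a controller exists.

By the principle of Francis and Wonham [7], a robustly regulating controller contains a model of the reference signals. Laakkonen [15] formulated the principle over an arbitrary integral domain for a finite matrix $\Theta$ of fractions, and showed that the model is determined by the fractional ideal generated by the elements of $\Theta$. Solvability conditions in this setting are given in [16, 18]. In [16], models for the individual elements are found and then multiplied together.

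This argument depends on finiteness. The signals of an infinite-dimensional exosystem can generate a module that is not finitely generated, and an infinite product of denominators can vanish identically. It is not even clear that the signals have a common denominator, that is, that they form a fractional ideal.

Robust controllers for infinite-dimensional exosystems have been constructed in [11, 17, 21, 22] for diagonal or block diagonal exosystems, under assumptions on the frequencies and the plant. Those papers allow strong or polynomial stability, so their results are not contained in the present ones. Immonen [14] treats isometric groups by means of operator equations involving the controller. For a general exosystem, no necessary and sufficient condition in terms of the plant and the signals alone seems to have been known.

Theorem 3.1 gives such a condition in the $H^\infty$ setting, with no assumption on the spectrum or growth of the exosystem or on the zeros of the stabilizable plant. It also shows that a controller tailored to each signal and each nearby plant can track no more than a single robust controller can. For finite-dimensional systems this is the equivalence between well-posedness and structurally stable synthesis [4, 6]. The central step is Theorem 3.7, which merges the internal models of individual signals by averaging. The merging increases the error energy by at most the factor $e^\gamma\approx1.78$, where $\gamma$ is Euler's constant, and this factor is sharp. Theorem 4.1 gives a simpler criterion for contractive exosystems, including those with dense or continuous spectrum.

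The combination of Gaussian averaging and convex separation is borrowed from Maurey's factorization theorem [19], by which an operator from a Hilbert space to $L^p$, $0<p<2$, maps into $L^2$ after multiplication by a weight. Here the signals need not lie in any $L^p$, they may have poles and singular inner denominators, and the multiplier must remain large at the zeros of the plant. The description of individual Smirnov class functions by weighted Hardy spaces is classical, see [20]. The inequality in Theorem 3.1 is modelled on the sensitivity integrals of Freudenberg and Looze [8].

## 2. Notations, Preliminary Results and the Problem Formulation

The unit disc is $\mathbb D$, and integrals over the unit circle $\mathbb T$ are taken with respect to normalized arc length. The ring of stable elements is $\mathbf R=H^\infty(\mathbb D)$, and $\mathbf F$ is its field of fractions. The Smirnov class $\mathcal N^+$ consists of the fractions with an outer denominator. The Poisson integral of $v$ is $\mathcal P[v]$. For a finitely supported positive measure $\mu$ on $\mathbb D$, put
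$$p_\mu(\zeta)=\int\frac{1-|z|^2}{|\zeta-z|^2}\,d\mu(z),\qquad\text{so that}\qquad \int_{\mathbb T}v\,p_\mu=\int\mathcal P[v]\,d\mu .$$

The following facts can be found in [10].

- $\mathcal N^+\cap L^p=H^p$.
- If $0\ne\theta\in\mathcal N^+$, then $\log|\theta|\le\mathcal P[\log|\theta|]$ in $\mathbb D$, with equality for outer functions.
- Each $\theta\in\mathbf F$ has an *inner denominator* $b_\theta$. This is an inner function such that, for $f\in\mathbf R$, one has $f\theta\in\mathcal N^+$ if and only if $f\in b_\theta\mathbf R$.

The phrase "by compactness" refers to two further facts. Closed balls of $\mathbf R$ are compact under locally uniform convergence. Closed balls of $H^2$ are weakly compact, and weak convergence implies pointwise convergence.

A controller $C\in\mathbf F^{m\times n}$ *stabilizes* $P\in\mathbf F^{n\times m}$ if $\det(I-PC)\neq0$ and the map $(y_r,d)\mapsto(e,u)$ is a matrix over $\mathbf R$. The first item below is from [24, 25], and the second is the matrix corona theorem [9].

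**Theorem 2.1.**

1. *If $C$ stabilizes $P$, then both have left and right coprime factorizations over $\mathbf R$. If $P=D^{-1}N$ and $C=N_cD_c^{-1}$ are left and right coprime, respectively, then $C$ stabilizes $P$ if and only if $V=DD_c-NN_c$ is invertible over $\mathbf R$. In that case $(I-PC)^{-1}=D_cV^{-1}D$.*
2. *A matrix $\Gamma$ over $\mathbf R$ has a right inverse over $\mathbf R$ if and only if $|\xi\Gamma(z)|$ is bounded away from zero for $z\in\mathbb D$ and unit row vectors $\xi$.*

**Definition 1.** A *signal generator* is a linear map $\Theta$ from a Hilbert space $W$ to the holomorphic $\mathbb C^n$-valued functions on an open disc $U\subset\mathbb D$, such that $w\mapsto(\Theta w)(z)$ is bounded for each $z\in U$. A signal is identified with its meromorphic continuation to $\mathbb D$ when there is one.

An exosystem $y_r(t)=LA^tw$, $t=0,1,\dots$, with bounded operators $A$ and $L$ gives the generator
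$$\Theta w=L(I-zA)^{-1}w. \tag{2.1}$$
The setting of [15] for $\mathbf R=H^\infty$ is obtained by letting a matrix over $\mathbf F$ act on $W=(H^2)^q$.

Continuous time is covered by the substitution $s=(1-z)/(1+z)$, under which multiplication by $1+s$ maps the Hardy space of the right half plane onto $H^2$. Thus $L(s-A)^{-1}w$ defines a signal generator whenever $A$ generates a $C_0$-semigroup and $L$ is $A$-bounded. For a contraction semigroup it has the form (2.1), with the contraction $(I+A)(I-A)^{-1}$ and the output operator $2L(I-A)^{-1}$.

**Definition 2.** A controller $C$ *tracks* $y_r$ for $P$ if $(I-PC)^{-1}y_r\in(H^2)^n$. It is *robustly regulating* for $P$ if it stabilizes $P$ and tracks every $\Theta w$ for every plant it stabilizes.

**Problem 1.** Given $P$ and $\Theta$, the *robust regulation problem* asks for a robustly regulating controller.

From now on $P$ is stabilizable and $P=D^{-1}N$ is a fixed left coprime factorization. The *nearby plants* are
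$$P_\Delta=(D+\Delta)^{-1}N,$$
where $\Delta$ is a small constant matrix with $\det(D+\Delta)\ne0$. The *approximate zeros* of $P$ form the open sets
$$\Omega_\varepsilon=\{z\in\mathbb D:\ |\xi N(z)|<\varepsilon\text{ for some unit row vector }\xi\}.$$

**Definition 3.** A *denominator* of a scalar signal $\theta$ is a nonzero $f\in\mathbf R$ with $f\theta\in H^2$. It is *nonresonant* if it is bounded away from zero on some $\Omega_\varepsilon$.

A signal has a denominator exactly when it belongs to $\mathbf F$. Finitely many signals with nonresonant denominators have a common one, namely the product.

## 3. The Existence of an Internal Model

For $\theta\in\mathbf F$ and a finitely supported probability measure $\mu$ on $\mathbb D$, define
$$B_\mu(\theta)=\int_{\mathbb T}p_\mu\log^+\frac{|\theta|^2}{p_\mu}+2\int\log\frac1{|b_\theta|}\,d\mu. \tag{3.1}$$
The first term measures the size of the signal on the circle as seen from the support of $\mu$. The second measures the distance from that support to the exponentially unstable part of the signal.

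**Theorem 3.1.** *Let $P$ be stabilizable, and let $\Theta$ be a signal generator on a Hilbert space $W$. The following are equivalent.*

(i) *The robust regulation problem is solvable.*

(ii) *For every $w\in W$ and every sufficiently small $\Delta$, some controller, which may depend on both, stabilizes $P_\Delta$ and tracks $\Theta w$ for $P_\Delta$.*

(iii) *For every $w\in W$, each element $\theta$ of $\Theta w$ belongs to $\mathbf F$, and for some $\varepsilon>0$ the numbers $B_\mu(\theta)$ are bounded as $\mu$ ranges over the finitely supported probability measures on $\Omega_\varepsilon$.*

(iv) *The elements of all the signals $\Theta w$ have a common nonresonant denominator.*

*In (ii) and (iii) it suffices to consider $w$ in a nonmeagre subset of $W$.*

The proof is divided into several steps. Lemmas 3.2 and 3.3 translate between controllers and denominators. Lemmas 3.4 and 3.5 decide when finitely many signals have a suitable denominator. The remaining steps pass to the whole space.

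**Lemma 3.2.** *Condition (iv) implies (i).*

*Proof.* Let $f$ be a common denominator that is bounded away from zero on $\Omega_\varepsilon$, and put $\Gamma=[\,fD\ \ {-N}\,]$. Outside $\Omega_\varepsilon$ one has $|\xi\Gamma(z)|\ge\varepsilon$. On $\Omega_\varepsilon$ a positive lower bound follows from the coprimeness of $D$ and $N$. Hence $\Gamma$ has a right inverse $\Lambda$ over $\mathbf R$.

Choose $z_1$ with $f(z_1)\det D(z_1)\neq0$, and let $Z$ be the constant matrix with upper block $(fD)(z_1)^{-1}$ and lower block zero. Then
$$\begin{bmatrix}X\\Y\end{bmatrix}=\Lambda+(I-\Lambda\Gamma)Z$$
is also a right inverse of $\Gamma$, and it equals $Z$ at $z_1$. Thus $\det X\ne0$ and $D(fX)-NY=I$. By Theorem 2.1, $C=Y(fX)^{-1}$ stabilizes $P$. If $C$ stabilizes $P'$, the same theorem shows that $(I-P'C)^{-1}$ is $f$ times a stable matrix. So $C$ tracks every $\Theta w$ for $P'$. $\square$

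The matrix $(I-P'C)^{-1}P'$ is also $f$ times a stable matrix. This controller therefore rejects the disturbances $d=Q\Theta w$, with $Q$ stable, that are considered in [15].

**Lemma 3.3.** *Suppose that for every sufficiently small $\Delta$ some stabilizing controller of $P_\Delta$ tracks the signal $y$. Then the elements of $y$ have a common nonresonant denominator.*

*Proof.* Taking $\Delta=0$ gives $y=(I-PC)e\in\mathbf F^n$. Let $\mathcal U$ be the $\mathbf R$-module generated by $H^2$ and the elements $y_i$. For each $\Delta$, the control $u=C(I-P_\Delta C)^{-1}y$ lies in $\mathcal U^m$, and
$$(D+\Delta)y+Nu=(D+\Delta)e\in(H^2)^n.$$
Take $\Delta=t\,\mathbf e_j\mathbf e_i^T$ with small $t\ne0$. At most one value of $t$ is excluded by the determinant condition. Subtracting the relation for $\Delta=0$ gives
$$y_i\mathbf e_j\in(H^2)^n+N\mathcal U^m\qquad(1\le i,j\le n). \tag{3.2}$$

The modules $\mathcal Q=\mathcal U/H^2$ and $\mathcal Z=\mathbf R^n/N\mathbf R^m$ are finitely generated, and (3.2) says that $\mathcal Z\otimes\mathcal Q=\mathcal Q^n/N\mathcal Q^m=0$. By Nakayama's lemma their supports are disjoint, so their annihilators add up to $\mathbf R$ [1, Ch. 3, Exercise 19]. Hence there are $f\in\mathbf R$ and a stable $Y$ with
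$$fy\in(H^2)^n,\qquad(1-f)I=NY.$$
It follows that $|1-f|\le\varepsilon\|Y\|_\infty$ on $\Omega_\varepsilon$, so $|f|\ge1/2$ there for small $\varepsilon$. If $f=0$, this set is empty and any common denominator will do. $\square$

For $x,p\ge0$ let
$$\psi(x,p)=\inf_{v\ge0}\,(xe^{-v}+pv).$$
Then $\psi(x,0)=0$. For $p>0$ the infimum is attained at $v=\log^+(x/p)$, and
$$\psi(x,p)=\min(x,p)+p\log^+(x/p).$$
The function $t\mapsto\psi(e^t,p)$ is convex, since its derivative is $\min(e^t,p)$.

**Lemma 3.4.** *Let $\theta_1,\dots,\theta_k\in\mathbf F$, and let $b$ be inner with $b\theta_j\in\mathcal N^+$ for all $j$. Let $\emptyset\ne E\subset\mathbb D$, $\delta>0$ and $K\ge0$. There is an $f\in b\mathbf R$ with*
$$\|f\|_\infty\le1,\qquad |f|\ge\delta\text{ on }E,\qquad\|f\theta_j\|_{H^2}^2\le K\quad(1\le j\le k)$$
*if and only if*
$$\int_{\mathbb T}\psi\Big(\sum_j\lambda_j|\theta_j|^2,\,p_\mu\Big)\le K\sum_j\lambda_j+2\int\log\frac{|b|}{\delta}\,d\mu \tag{3.3}$$
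*for all $\lambda_j\ge0$ and all finitely supported measures $\mu\ge0$ on $E$.*

*Proof.* Write $q=\sum\lambda_j|\theta_j|^2$. Suppose that $f$ exists, and put $v=-\log|f|^2$ on $\mathbb T$. Then $0\le v\in L^1$. Since $f/b\in\mathbf R$, one has $\mathcal P[v]\le2\log(|b|/\delta)$ on $E$. Integrating $\psi(q,p_\mu)\le qe^{-v}+p_\mu v$ gives (3.3).

Conversely, assume (3.3). Then $b$ has no zeros in $E$. Let $\mathcal V$ be the convex set of nonnegative $v\in L^1$ with $\int_{\mathbb T}|\theta_j|^2e^{-v}<\infty$ for all $j$. It contains $v_T=\log^+(\sum|\theta_j|^2/T)$ for each $T>0$, and every larger integrable function. Moreover,
$$\inf_{v\in\mathcal V}\int_{\mathbb T}(qe^{-v}+p_\mu v)=\int_{\mathbb T}\psi(q,p_\mu). \tag{3.4}$$
For $\mu\ne0$, this follows by taking $v=\log^+(q/p_\mu)+v_T$ and letting $T\to\infty$. For $\mu=0$, take $v=v_1+T$.

Fix $z_1,\dots,z_l\in E$ and $\eta>0$, and consider the following convex functions on $\mathcal V$:
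$$\int_{\mathbb T}|\theta_j|^2e^{-v}-K\quad(j\le k),\qquad \mathcal P[v](z_i)-2\log\frac{|b(z_i)|}{\delta}\quad(i\le l).$$
Some $v\in\mathcal V$ makes all of them smaller than $\eta$. Otherwise, separate $(\eta,\dots,\eta)$ from the open convex set of vectors in $\mathbb R^{k+l}$ that strictly dominate their values at some $v$. This gives nonnegative weights $\lambda_j,\mu_i$ with sum one for which the weighted sum is at least $\eta$ throughout $\mathcal V$. That contradicts (3.3) and (3.4) for the measure with masses $\mu_i$ at $z_i$.

Let $f$ be $b$ times the outer function with modulus $e^{-v/2}$. Then $\|f\|_\infty\le1$ and $|f(z_i)|^2\ge\delta^2e^{-\eta}$. Also $f\theta_j\in\mathcal N^+\cap L^2=H^2$, with $\|f\theta_j\|_2^2\le K+\eta$. Let $\eta\to0$ while the points $z_i$ exhaust a countable dense subset of $E$. The required function is obtained by compactness. $\square$

**Lemma 3.5.** *A function $\theta\in\mathbf F$ has a denominator that is bounded away from zero on $E\subset\mathbb D$ if and only if $B_\mu(\theta)$ is bounded over the finitely supported probability measures on $E$.*

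*Proof.* The case $E=\emptyset$ is trivial. Apply Lemma 3.4 with $k=1$ and $b=b_\theta$. If the denominator exists, normalize it to have norm one. Then (3.3) with $\lambda_1=1$ gives $B_\mu(\theta)\le K+2\log(1/\delta)$.

Conversely, let $B_\mu(\theta)\le B$ for all such $\mu$. For $t>0$ and $\lambda\ge0$,
$$\int_{\mathbb T}\psi(\lambda|\theta|^2,tp_\mu)\le t+t\log^+\frac\lambda t+t\int_{\mathbb T}p_\mu\log^+\frac{|\theta|^2}{p_\mu}\le\lambda+t(1+B)+2t\int\log|b_\theta|\,d\mu .$$
This is (3.3) for the measure $t\mu$, with $K=1$ and $\delta=e^{-(1+B)/2}$. $\square$

The next lemma is a form of a known fact about the inner factors of generic linear combinations, see [2].

**Lemma 3.6.** *Let $w\mapsto\theta_w\in\mathbf F$ be linear on the span of $w_1,\dots,w_k$. Let $b$ be the least common multiple of the inner denominators of the $\theta_{w_j}$. Then $b$ is the inner denominator of $\theta_w$ for a dense set of $w$ in the span.*

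*Proof.* Let $\theta,\theta'\in\mathbf F$, let $b'$ be the least common multiple of $b_\theta$ and $b_{\theta'}$, and put $a_t=b'/b_{\theta+t\theta'}$. If an inner function $a$ divides $a_s$ and $a_t$ with $s\ne t$, then $b'/a$ multiplies both $\theta$ and $\theta'$ into $\mathcal N^+$. Hence $a$ is constant.

Thus the $a_t$ are pairwise coprime, and every finite product of them with distinct indices divides $b'$. At a point $z$ with $b'(z)\neq0$, this forces $|a_t(z)|=1$ for all but countably many $t$. For those $t$ the function $a_t$ is constant, so $\theta+t\theta'$ has inner denominator $b'$.

By induction, some $\theta_{w'}$ has inner denominator $b$. For any $w$, the same then holds for $\theta_{w+tw'}$ with arbitrarily small $t$. $\square$

**Theorem 3.7.** *Let $w\mapsto\theta_w$ be a linear map from a Hilbert space to $\mathbf F$, and let $\emptyset\ne E\subset\mathbb D$ and $\delta>0$. Suppose that for each $w$ there is an $f_w\in\mathbf R$ with*
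$$\|f_w\|_\infty\le1,\qquad|f_w|\ge\delta\text{ on }E,\qquad\|f_w\theta_w\|_{H^2}^2\le K\|w\|^2 .$$
*Then a single $f\in\mathbf R$ satisfies*
$$\|f\|_\infty\le1,\qquad|f|\ge\delta\text{ on }E,\qquad\|f\theta_w\|_{H^2}^2\le e^\gamma K\|w\|^2\quad\text{for all }w.$$

*Proof.* By compactness, it is enough to find $f$ for finitely many unit vectors $w_1,\dots,w_k$. Let $b$ be as in Lemma 3.6, and fix a finitely supported $\mu\ge0$ on $E$. If $\theta_w$ has inner denominator $b$, then $f_w\in b\mathbf R$. Lemma 3.4 with the single weight $e^\gamma$ then gives
$$\int_{\mathbb T}\psi(e^\gamma|\theta_w|^2,p_\mu)\le e^\gamma K\|w\|^2+2\int\log\frac{|b|}\delta\,d\mu. \tag{3.5}$$
By Lemma 3.6 and Fatou's lemma, (3.5) holds for every $w$ in the span of the $w_j$.

Given $\lambda_j\ge0$, take $w=\sum\sqrt{\lambda_j}\,g_jw_j$, where the $g_j$ are independent standard complex Gaussian variables. Then $\mathbb E\|w\|^2=\sum\lambda_j$. For almost every $\zeta\in\mathbb T$, the variable $\theta_w(\zeta)$ is complex Gaussian with variance $q(\zeta)=\sum\lambda_j|\theta_{w_j}(\zeta)|^2$. Where $q>0$,
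$$\mathbb E\log|\theta_w|^2=\log q+\int_0^\infty e^{-t}\log t\,dt=\log q-\gamma .$$
Since $t\mapsto\psi(e^t,p)$ is convex, Jensen's inequality gives
$$\psi(q,p_\mu)\le\mathbb E\,\psi(e^\gamma|\theta_w|^2,p_\mu),$$
and this is trivial where $q=0$. Taking expectations in (3.5) therefore yields (3.3) for $\theta_{w_1},\dots,\theta_{w_k}$, with $e^\gamma K$ in place of $K$. Lemma 3.4 provides $f$. $\square$

**Lemma 3.8.** *Let $w\mapsto\theta_w$ be a scalar signal generator, and let $E_1\supset E_2\supset\cdots$ be subsets of $\mathbb D$. Suppose that, for each $w$ in a nonmeagre set, $\theta_w$ has a denominator that is bounded away from zero on some $E_l$. Then all the signals $\theta_w$, $w\in W$, have a common denominator that is bounded away from zero on some $E_l$.*

*Proof.* Fix $z_0\in U$. Since $\theta_w$ is holomorphic at $z_0$, a zero of its denominator at $z_0$ can be removed by dividing by a finite Blaschke product. This does not decrease the modulus of the denominator.

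Let $W_l$ be the set of $w$ for which some $f_w$ satisfies
$$\|f_w\|_\infty\le1,\qquad|f_w|\ge1/l\text{ on }E_l\cup\{z_0\},\qquad\|f_w\theta_w\|_{H^2}\le l .$$
These sets are closed by compactness, and their union is nonmeagre. Hence some $W_l$ contains a closed ball, with centre $w_0$ and radius $\rho>0$, say.

For a unit vector $w$ one has $\rho\theta_w=\theta_{w_0+\rho w}-\theta_{w_0}$. The product $f_{w_0}f_{w_0+\rho w}$ has norm at most one, has modulus at least $l^{-2}$ on $E_l\cup\{z_0\}$, and multiplies $\theta_w$ into a function of $H^2$-norm at most $2l/\rho$. In particular, every $\theta_w$ belongs to $\mathbf F$, and Theorem 3.7 applies. $\square$

*Proof of Theorem 3.1.* Assume (i). In the notation of Theorem 2.1, $V+\Delta D_c$ is invertible over $\mathbf R$ for small $\Delta$. So the robustly regulating controller stabilizes $P_\Delta$, and (ii) holds.

By Lemmas 3.3 and 3.5, (ii) implies (iii) separately for each $w$.

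Suppose that (iii) holds on a nonmeagre set. By Lemma 3.5, Lemma 3.8 applies to each of the $n$ components of $\Theta$, with $E_l=\Omega_{1/l}$. The product of the resulting denominators satisfies (iv).

Finally, (iv) implies (i) by Lemma 3.2. $\square$

For a rational plant and a finite-dimensional exosystem, (iv) is the classical condition of [4, 25]: $N$ has full row rank at the poles of the signals in $\overline{\mathbb D}$. The next corollary shows that the fractional ideal of [15] has a counterpart for every Hilbert space of signals in $\mathbf F$.

**Corollary 3.9.** *If $\Theta w\in\mathbf F^n$ for all $w\in W$, then the elements of all the signals have a common denominator. For the unit delay $P(z)=zI$ and an exosystem (2.1), the robust regulation problem is solvable if and only if every reference signal belongs to $\mathbf F^n$.*

*Proof.* Use Lemma 3.8 with $E_l=\emptyset$. For the delay, $\Omega_\varepsilon=\{|z|<\varepsilon\}$ when $\varepsilon\le1$, and a zero of the denominator at the origin can be removed as in that lemma. $\square$

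**Example 1 (the constant is sharp).** For $P(z)=z$, the sensitivities $S=(1-PC)^{-1}$ of the stabilizing controllers are exactly the functions in $\mathbf R$ with $S(0)=1$. Suppose that each signal with $\|w\|=1$ can be tracked with $\|S\|_\infty\le\beta$ and error energy at most $K$. By Theorem 3.7 with $E=\{0\}$ and $\delta=1/\beta$, one controller with $\|S\|_\infty\le\beta$ tracks all of them with energy at most $e^\gamma K$.

No smaller constant is possible. Let $g_1,g_2,\dots$ be independent standard complex Gaussian variables on the probability space $\mathbb T$. Given $\eta>0$, choose a small $\tau>0$ and a large $k$ such that
$$\int_{\mathbb T}\log\big(\tau^2+(\tau+|g_1|)^2\big)<-\gamma+\eta,\qquad\int_{\mathbb T}\log\frac{\sum_{j=1}^k|g_j|^2}{k+1}>-\eta .$$
Approximate $g_1,\dots,g_k$ in $L^2$ by trigonometric polynomials, and multiply these by a common power of $z$ to obtain polynomials $\theta_1,\dots,\theta_k$. Put $\theta_0=\tau$ and $\theta_w=\sum_{j=0}^kw_j\theta_j$. The function $x\mapsto\log(\tau^2+|x|^2)$ is Lipschitz on any Euclidean space, so a good enough approximation gives
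$$\int_{\mathbb T}\log(\tau^2+|\theta_w|^2)\le-\gamma+\eta\quad(\|w\|=1),\qquad\int_{\mathbb T}\log\frac{\sum_{j=0}^k|\theta_j|^2}{k+1}\ge-\eta .$$
For $\|w\|=1$, let $f_w$ be outer with $|f_w|^2=\tau^2/(\tau^2+|\theta_w|^2)$. The hypothesis of Theorem 3.7 then holds with $E=\{0\}$, $K=\tau^2$ and $\delta^2=\tau^2e^{\gamma-\eta}$. If $f\in\mathbf R$ and $|f(0)|\ge\delta$, Jensen's inequality gives
$$\max_j\|f\theta_j\|_2^2\ge\int_{\mathbb T}|f|^2\,\frac{\sum_j|\theta_j|^2}{k+1}\ge\delta^2e^{-\eta}=e^{\gamma-2\eta}K .$$

**Example 2 (Banach state spaces).** Let $P(z)=z$ and $W=\ell^1$, and let $\theta_w=\sum_jw_j/(1-\zeta_jz)$ with $(\zeta_j)$ dense in $\mathbb T$. Each $\theta_w$ lies in $H^p$ for $p<1$. So each signal can be tracked, and (ii) holds.

If $f$ were a common denominator, the closed graph theorem would give $\|f/(1-\zeta_jz)\|_2\le K$ for all $j$. Then
$$|f(z)|\le K(1-|z|^2)^{-1/2}\inf_j|1-\zeta_jz|\le K(1-|z|)^{1/2},$$
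and $f=0$. Hence no controller tracks all these almost periodic signals.

## 4. Contractive Exosystems

In this section $\Theta$ is given by (2.1) with $\|A\|\le1$. This covers all unitary exosystems and, in continuous time, all contraction semigroups. Let $\mathcal M$ be the linear span of $H^2$ and the elements of all the reference signals, and let $\mathcal U$ be the $\mathbf R$-module generated by $\mathcal M$.

**Theorem 4.1.** *For a stabilizable plant and a contractive exosystem, each of the following is equivalent to the solvability of the robust regulation problem.*

(v) *There is an $\varepsilon>0$ such that every element $\theta$ of every reference signal satisfies $|\theta|\le|g|$ on $\Omega_\varepsilon$ for some $g\in H^2$ depending on $\theta$.*

(vi) *For every $w\in W$ and every sufficiently small $\Delta$, there is a control $u\in\mathcal U^m$ with $\Theta w+P_\Delta u\in(H^2)^n$.*

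Condition (v) says that the signals look stable near the zeros of the plant. Condition (vi) asks only for feedforward, with full knowledge of the plant and the state of the exosystem. It is a frequency domain counterpart of the solvability of the regulator equations for all nearby data.

The space $\mathcal M$ consists of the signals of a single scalar contractive exosystem. Its state space is $W^n\oplus H^2$, its state operator is the direct sum of $n$ copies of $A$ and the backward shift, and its output is $\sum_i(Lw_i)_i+h(0)$ at the state $(w_1,\dots,w_n,h)$. With the quotient norm, $\mathcal M$ is a Hilbert space with bounded point evaluations, and the inclusion $H^2\subset\mathcal M$ is bounded.

The next proof uses the rank one perturbation familiar from [3, 23].

**Lemma 4.2.** *The space $\mathcal M$ is contained in $\mathcal N^+$. If $\theta_1,\theta_2\in\mathcal M$ are not both zero, then the outer function $\sigma$ with $|\sigma|^2=|\theta_1|^2+|\theta_2|^2$ on $\mathbb T$ belongs to $\mathcal M$, and $\|\sigma\|_{\mathcal M}\le\|\theta_1\|_{\mathcal M}+\|\theta_2\|_{\mathcal M}$.*

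*Proof.* In this proof $(A,L)$ denotes the scalar exosystem just described. Rescaling $L$ only rescales the norm of $\mathcal M$, so assume that $LL^*=1$. The operator $A_0=A(I-L^*L)$ satisfies $\|A_0x\|^2+|Lx|^2\le\|x\|^2$. Therefore $h_x=L(I-zA_0)^{-1}x$ belongs to $H^2$. The resolvent identity gives
$$L(I-zA)^{-1}x=Gh_x,\qquad G=1+zL(I-zA)^{-1}AL^*=L(I-zA)^{-1}L^* .$$
Since $\|A\|\le1$, one has $\operatorname{Re}G\ge1/2$. So $G$ is outer and $\mathcal M\subset\mathcal N^+$.

Let $\Pi$ be the orthogonal projection of $L^2$ onto $H^2$. For a polynomial $\varphi=\sum c_jz^j$,
$$\Pi(\bar\varphi h_x)=h_{x'},\qquad x'=\sum\bar c_jA_0^jx,$$
and von Neumann's inequality gives $\|x'\|\le\|\varphi\|_\infty\|x\|$. By taking Fejér means and a weak limit, such an $x'$ exists for every $\varphi\in\mathbf R$.

The functions $\varphi_i=\theta_i/\sigma$ lie in the unit ball of $\mathbf R$, and $\sigma/G\in\mathcal N^+\cap L^2=H^2$. On $\mathbb T$,
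$$\sigma/G=\bar\varphi_1\,\theta_1/G+\bar\varphi_2\,\theta_2/G .$$
Applying $\Pi$ proves the claim. $\square$

For $z\in\mathbb D$, let $J_z=\{\zeta\in\mathbb T:|\zeta-z|<2(1-|z|)\}$. This is an arc of length comparable to $1-|z|$. For $E\subset\mathbb D$, define the restricted maximal function
$$\theta_E^*(\zeta)=\sup\{|\theta(z)|:z\in E,\ \zeta\in J_z\},$$
where the supremum of the empty set is zero. The Hardy–Littlewood theorem gives $\|g^*_{\mathbb D}\|_2\le c\|g\|_2$ for $g\in H^2$.

**Lemma 4.3.** *If $\theta_E^*\in L^2$ for every $\theta\in\mathcal M$, then $\mathcal M$ has a common denominator that is bounded away from zero on $E$.*

*Proof.* By Lemmas 3.5 and 3.8, it suffices to bound $B_\mu(\theta)$ for a fixed $\theta\in\mathcal M$ and finitely supported probability measures $\mu$ on $E$. Here $b_\theta=1$ by Lemma 4.2.

The seminorm $\theta\mapsto\|\theta_E^*\|_2$ on $\mathcal M$ is finite and lower semicontinuous, hence bounded. Let $\sigma$ be outer with $|\sigma|^2=|\theta|^2+p_\mu$. The outer function with modulus $p_\mu^{1/2}$ is a unit vector of $H^2$. By Lemma 4.2, $\|\sigma\|_{\mathcal M}$ is bounded independently of $\mu$, and so is $\|\sigma_E^*\|_2$.

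Let $M$ be the Hardy–Littlewood maximal operator, and let $z\in E$. One has $\sigma_E^*\ge|\sigma(z)|$ on $J_z$, and $J_z$ lies within distance $3|\zeta-z|$ of any $\zeta\in\mathbb T$. Therefore
$$M\sigma_E^*(\zeta)\ge c_0\,|\sigma(z)|\,\frac{1-|z|}{|\zeta-z|}$$
with an absolute constant $c_0>0$. The Poisson integral of $\zeta\mapsto\log|\zeta-z|$ at $z$ is $\log(1-|z|^2)$. So $g=(2/c_0)M\sigma_E^*$ satisfies $\log|\sigma|\le\mathcal P[\log g]$ on $E$. Since $\sigma$ is outer,
$$\int_{\mathbb T}p_\mu\log|\sigma|^2=\int\log|\sigma|^2\,d\mu\le\int_{\mathbb T}p_\mu\log g^2 .$$
Jensen's inequality now gives
$$B_\mu(\theta)\le\int_{\mathbb T}p_\mu\log\frac{|\sigma|^2}{p_\mu}\le\int_{\mathbb T}p_\mu\log\frac{g^2}{p_\mu}\le\log\|g\|_2^2 .$$
The right side is bounded independently of $\mu$, because $M$ is bounded on $L^2$. $\square$

*Proof of Theorem 4.1.* Condition (iv) implies (v), with $g$ a constant multiple of $f\theta$. Condition (v) implies (iv) by Lemma 4.3. Condition (i) implies (vi), with $u=C(I-P_\Delta C)^{-1}\Theta w$.

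Assume (vi). The subtraction leading to (3.2) shows that every $\theta\in\mathcal M$ has a representation
$$\theta I=H+N\sum_{i=1}^l\Phi_i\theta_i,\qquad H\in(H^2)^{n\times n},\quad\theta_i\in\mathcal M,\quad\Phi_i\in\mathbf R^{m\times n},\quad\|\Phi_i\|_\infty\le1. \tag{4.1}$$
Consider the set of $\theta$ that have such a representation with $l$ terms, $\|H\|_2\le l$ and $\|\theta_i\|_{\mathcal M}\le l$. It is closed, by compactness and the weak compactness of balls in $\mathcal M$. By Baire's theorem, one of these sets contains a ball. Taking differences gives a constant $c_1>0$ such that every $\theta$ in the unit ball of $\mathcal M$ satisfies (4.1) with $\|H\|_2\le c_1$ and $\sum\|\theta_i\|_{\mathcal M}\le c_1$.

Put $\varepsilon=1/(2c_1)$. For $z\in\Omega_\varepsilon$, multiply (4.1) on the left by a unit row vector $\xi$ with $|\xi N(z)|<\varepsilon$. This gives
$$|\theta(z)|\le\|H(z)\|+\varepsilon\sum_i|\theta_i(z)|.$$
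For a finite set $E\subset\Omega_\varepsilon$, the number $\kappa=\sup\{\|\theta_E^*\|_2:\|\theta\|_{\mathcal M}\le1\}$ is finite. The last inequality yields $\kappa\le c_2+\kappa/2$, with $c_2$ independent of $E$. Thus $\kappa\le2c_2$.

Let $E$ increase to a countable dense subset of $\Omega_\varepsilon$. Monotone convergence gives $\theta^*_{\Omega_\varepsilon}\in L^2$ for all $\theta\in\mathcal M$, and Lemma 4.3 gives (iv). $\square$

**Example 3 (arbitrary frequencies).** In continuous time, let $N$ be uniformly continuous on the closed right half plane. Consider the signals
$$\sum_k\frac{w_k\ell_k}{s-i\omega_k},\qquad w\in\ell^2,$$
where $0\ne\ell_k\in\mathbb C^n$ and $\sum|\ell_k|^2<\infty$. The real numbers $\omega_k$ are arbitrary and may be dense in an interval. The problem is solvable if and only if $|\xi N(i\omega_k)|$ is bounded away from zero over all $k$ and all unit row vectors $\xi$.

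If this fails, every $\Omega_\varepsilon$ contains a half disc centred at some $i\omega_k$. There $1/(s-i\omega_k)$ has no $H^2$ majorant, so (v) fails. If it holds, some $\Omega_\varepsilon$ has positive distance from the set of frequencies. On that set the $k$th term is at most $c|w_k||\ell_k|/|s+1-i\omega_k|$. The $H^2$ norms of these majorants are summable, so Lemma 4.3 applies.

**Example 4 (zeros accumulating at the frequencies).** Let $P$ be an interpolating Blaschke product with zeros $z_j$. For any contractive exosystem, the problem is solvable if and only if
$$\sum_j(1-|z_j|)\,|(\Theta w)(z_j)|^2<\infty\quad\text{for all }w. \tag{4.2}$$
Necessity follows from (v), since $\sum(1-|z_j|)|g(z_j)|^2<\infty$ for every $g\in H^2$.

Conversely, let $E=\{z_j\}$. Then $\|\theta_E^*\|_2^2\le c\sum(1-|z_j|)|\theta(z_j)|^2$, so Lemma 4.3 gives a common denominator with $\|f\|_\infty\le1$ and $|f(z_j)|\ge\delta>0$. For small $\varepsilon$, each point of $\Omega_\varepsilon$ lies within pseudohyperbolic distance $\delta/4$ of a zero [10, Lemma X.1.4]. The Schwarz–Pick lemma gives $|f|\ge\delta/2$ on $\Omega_\varepsilon$.

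In particular, steps can be tracked exactly when $\sum(1-|z_j|)/|1-z_j|^2<\infty$. This allows the zeros to accumulate at the frequency of the step.

**Example 5 (power bounded exosystems).** For $P(z)=z$, condition (v) holds for every exosystem (2.1). So does (vi), with $u=-(1+\Delta)\Theta Aw$. Consider Foguel's operator
$$A=\begin{bmatrix}T^*&Q\\0&T\end{bmatrix}\quad\text{on }\ell^2\oplus\ell^2,$$
where $T$ is the unilateral shift and $Q$ is the orthogonal projection onto the closed span of the vectors $\mathbf e_{3^k}$, $k\ge1$. It is power bounded [5]. With $w=(0,\mathbf e_0)$ and $L(x,y)=\langle x,\mathbf e_0\rangle$,
$$\Theta w=\sum_{k\ge1}z^{2\cdot3^k+1}.$$
By the high indices theorem [13], a series with Hadamard gaps converges wherever it has a finite radial limit. This series diverges everywhere on $\mathbb T$, so $\Theta w\notin\mathbf F$. No controller tracks this bounded signal, although feedforward does. Thus contractivity cannot be replaced by power boundedness in Theorem 4.1.

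## 5. Concluding Remarks

For stabilizable plants over $H^\infty$ and Hilbert space signal generators, the existence of a robustly regulating controller is decided one signal at a time, by the quantity (3.1). For contractive exosystems it is enough to compare the signals with $H^2$ functions near the zeros of the plant.

The stability notion is a real restriction. Example 3 contains the known obstruction of repetitive control [12]: an unbounded set of frequencies cannot be regulated when $N(i\omega)\to0$ at infinity. If $(1+s)^kP$ is stabilizable, the theorems can be applied to that plant instead. This gives a weighted stability notion in which $C(I-PC)^{-1}$ may grow like $|s|^k$. The corresponding question under strong stability alone is not answered here.

The proofs use convex separation, compactness and the corona theorem, and the resulting controllers are in general irrational. A constructive version of Theorem 3.7 and an extension to infinite-dimensional output spaces are left open.
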